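# A Short Proof of Optimality for Domain-Independent Dynamic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

In domain-independent dynamic programming (DIDP), a combinatorial optimization problem is stated as a state transition system and handed to a general-purpose search algorithm. Kuroiwa and Beck proved that their generic algorithm is exact for every expansion order, even when it combines state dominance, dual bounds, and forced transitions. Their proof carries a strengthened invariant of the open list through two nested loops. We replace that induction with one extremal choice: among all paths ever inserted, take the most recent of those that are fewest transitions away from a sufficiently cheap solution. This path must still be open. The argument proves the optimality theorem under its original hypotheses and also applies to beam search. We include proofs of the accompanying termination and dual bound theorems.

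**Highlights**

- The optimality of heuristic search for DIDP is proved without an inductive invariant for the open list.
- Infinite state spaces, cycles, negative weights, and all three kinds of redundant information are allowed.
- One argument covers both the generic algorithm and beam search.

## 1. Introduction

Model-based approaches to combinatorial optimization let a user describe a problem and leave its solution to a solver. Domain-independent dynamic programming (DIDP), due to Kuroiwa and Beck [1], does this for dynamic programming. A model is written in Dynamic Programming Description Language (DyPDL) and solved by state space search. The model may also carry redundant information that allows the solver to discard states and transitions.

The main guarantee for these solvers is that, on termination, the generic search algorithm has found an optimal solution or proved infeasibility [1, Theorem 13]. Each pruning rule is easy to justify for a single step. The difficulty is that a path may be discarded in favor of a second path, which may itself be discarded, or may already have been expanded. One must show that these justifications never run in a circle. We give a short proof of this fact.

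### 1.1 Related Work

Three lines of work are relevant: the analysis of DIDP solvers, classical heuristic search, and antichain algorithms in verification.

The closest proof is that of Kuroiwa and Beck [1]. (We follow the numbering of the version whose Appendix A proves Lemma 3.) Their Lemma 3 states that the open list can always reach a solution as cheap as any given one that beats the incumbent. To prove it, they strengthen it: some open state must have such a completion that is shortest among those of all currently stored states. They then show that every iteration preserves this statement, with a sublemma for the inner loop, and select a new witness whenever the old one is expanded, dominated, or overtaken. The model, the algorithms, the theorems, and the use of completion length as a measure are all theirs. Later work on column generation [2] and constraint propagation [3] builds on the same search framework. We know of no shorter earlier proof of the full theorem.

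The classical analyses of A\* [4] and of label-correcting methods [5] follow one fixed optimal path. Edelkamp et al. [6] extended heuristic search to algebraic costs, and Thomas et al. [7, Theorem 6] justify pruning in that setting by comparing two paths to the same state. Dominance between different states, studied for example by Ibaraki [8] and by Torralba and Hoffmann [9], requires more, since the fixed optimal path may be lost.

Antichain algorithms face the same issue without costs. Abdulla et al. [10] (see also [11, Section 3.1.2]) and Laveaux et al. [12] prove them correct with loop invariants on the distance to a nearest counterexample. Tacheny [13] uses a related distance, monotone under dominance, in multi-criteria search. Refuting a minimal counterexample is also a standard technique, familiar from saturation-based theorem proving [14].

### 1.2 Contributions

Our contribution is a simpler argument for known results.

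- We choose the witness once, from the whole history of the search, and break ties by insertion time. This removes the strengthened invariant, the induction over iterations, and the sublemma.
- The choice does not depend on which old states the algorithm still remembers. Beam search, which forgets earlier layers, therefore needs no separate induction.

No result from [1] or elsewhere is used in the proofs.

### 1.3 Overview

Section 2 defines the models and records what the redundant information says about completions. Section 3 presents the algorithm and proves termination, optimality, and the consequences for particular solvers. Section 4 concludes. The proof of the main theorem consists of Lemma 1, Lemma 2, and Theorem 2.

## 2. Dynamic Programming Description Language (DyPDL)

We recall the semantics of [1], omitting the representation of states by variables, which plays no role. We treat minimization. For maximization, reverse the order on costs and exchange $\infty$ with $-\infty$.

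### 2.1 Monoidal Models

Throughout, $\langle A,\times,\mathbf 1\rangle$ is a monoid with $A\subseteq\mathbb Q\cup\{-\infty,\infty\}$. It is *isotone*: $x\le y$ implies $x\times z\le y\times z$ and $z\times x\le z\times y$.

**Definition 1.** A *monoidal model* has a set of states with a *target state* $S^0$. Each state $S$ has a set $\mathcal T(S)$ of applicable transitions, and each $\tau\in\mathcal T(S)$ has a successor $S[\![\tau]\!]$ and a weight $w_\tau(S)\in A$. A state is *valid* if it satisfies the state constraints. It is a *base state* if it satisfies a base case, and then $\beta(S)\in A$ denotes the least cost among the base cases it satisfies.

**Definition 2.** An *$S$-path* is a possibly empty sequence $\rho=\langle\tau_1,\dots,\tau_m\rangle$ of successively applicable transitions, visiting valid states $S=S_0,S_1,\dots,S_m$ of which only the last may be a base state. Its length is $|\rho|=m$. If $S_m$ is a base state, $\rho$ is an *$S$-solution*, with cost

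$$\mathsf{cost}(\rho,S)=w_{\tau_1}(S_0)\times\dots\times w_{\tau_m}(S_{m-1})\times\beta(S_m).$$

In DyPDL, these costs are always rational numbers.

A *path* is an $S^0$-path, and a *solution* is an $S^0$-solution, whose cost we write as $\mathsf{cost}(\rho)$. The model is *infeasible* if it has no solution. For a path $p$, let $g(p)$ be the product of its weights in order, with $g(\langle\rangle)=\mathbf 1$. If $p$ ends in $S$, we call each $S$-solution $\rho$ a *completion* of $p$. The concatenation $p\rho$ is then a solution, and associativity gives

$$\mathsf{cost}(p\rho)=g(p)\times\mathsf{cost}(\rho,S).\tag{1}$$

### 2.2 Redundant Information

Say that an $S'$-solution $\rho'$ *matches* an $S$-solution $\rho$ if $\mathsf{cost}(\rho',S')\le\mathsf{cost}(\rho,S)$ and $|\rho'|\le|\rho|$.

**Definition 3.** The solver is given three objects, whose properties are required only at states where some path ends.

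- An *approximate dominance relation* $\preceq_a$ is a preorder such that, if $S\preceq_a S'$, every $S$-solution is matched by an $S'$-solution.
- A *dual bound function* $\eta$ satisfies $\eta(S)\le\mathsf{cost}(\rho,S)$ for every $S$-solution $\rho$. Its values are operands of $\times$, so we take them in $A$.
- The sets $\mathcal T^*(S)\subseteq\mathcal T(S)$ are such that every nonempty $S$-solution is matched by an $S$-solution whose first transition is in $\mathcal T^*(S)$.

In [1], $\mathcal T^*(S)$ is either all of $\mathcal T(S)$ or a single *forced transition*, which is defined by this very property. The conditions on length are also part of the definitions in [1].

For a path $p$ ending in $S$, let $f(p)=g(p)\times\eta(S)$. A path $q$ ending in $S'$ *covers* $p$ if $S\preceq_a S'$ and $g(q)\le g(p)$. For a rational number $c$, define

$$d_c(p)=\min\{\,|\rho| : \rho\text{ is a completion of }p\text{ and }\mathsf{cost}(p\rho)\le c\,\},$$

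where $\min\emptyset=\infty$. Each item of Definition 3 gives one property of $d_c$.

**Lemma 1.** *Let $p$ be a path ending in $S$ with $d_c(p)<\infty$.*

*(a) If $q$ covers $p$, then $d_c(q)\le d_c(p)$.*

*(b) $f(p)\le c$.*

*(c) If $S$ is not a base state, there is $\tau\in\mathcal T^*(S)$ such that $p\tau$ is a path and $d_c(p\tau)<d_c(p)$.*

*Proof.* Let $\rho$ attain $d_c(p)$, so that $g(p)\times\mathsf{cost}(\rho,S)\le c$ by (1). By isotonicity, this inequality survives replacing either factor by one that is no larger. For (a), replace $p$ by $q$, and $\rho$ by a matching completion of $q$. For (b), replace the second factor by $\eta(S)$. For (c), $\rho$ is nonempty, so replace it by a matching $S$-solution $\tau\rho'$ with $\tau\in\mathcal T^*(S)$. Then $\rho'$ completes $p\tau$, and $|\rho'|<|\rho|$. ∎

## 3. State Space Search for DyPDL

### 3.1 Formalization of Heuristic Search

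Algorithm 1 is Algorithm 1 of [1] in the above notation. It keeps a set $G$ of stored states, a path $\sigma(S)$ to each of them, an open list $O\subseteq G$, and an incumbent $\overline\sigma$ with cost $\overline\gamma$. The original also caches the value $g(\sigma(S))$. The choice in line 4 is arbitrary.

**Algorithm 1.** Heuristic search for a monoidal model.

```
 1  if S⁰ is not valid, return NULL
 2  γ̄ ← ∞;  σ̄ ← NULL;  σ(S⁰) ← ⟨⟩;  G ← {S⁰};  O ← {S⁰}
 3  while O ≠ ∅
 4      select a state S ∈ O and remove it from O
 5      if S is a base state
 6          if cost(σ(S)) < γ̄
 7              σ̄ ← σ(S);  γ̄ ← cost(σ(S))
 8              O ← {S′ ∈ O : f(σ(S′)) < γ̄}
 9      else for each τ ∈ T*(S) such that S⟦τ⟧ is valid
10          q ← σ(S)τ
11          if no σ(S′) with S′ ∈ G covers q, and f(q) < γ̄
12              if q covers some σ(S′) with S′ ∈ G, remove one such S′ from G and O
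13              σ(S⟦τ⟧) ← q;  add S⟦τ⟧ to G and O
14  return σ̄
```

A path is *inserted* when it is stored in line 2 or 13. The paths $\sigma(S)$ with $S\in O$ are *open*. A path $\sigma(S')$ with $S'\in G$ is *displaced* by $q$ when line 12 removes $S'$ or line 13 overwrites $\sigma(S')$.

**A displaced path is covered by the path that displaces it.** In line 12 this is the condition tested. In line 13 the two paths end in the same state and the old one does not cover $q$, so $q$ has the smaller $g$-value.

We begin with termination, which the optimality proof does not use. A model is *finite* if it has finitely many transitions, its paths visit finitely many states, and the functions used by the algorithm can be evaluated in finite time. It is *acyclic* if no path visits a state twice. It is *cost-algebraic* if $\mathbf 1\le x$ for all $x\in A$.

**Theorem 1** ([1, Theorems 10 and 11]). *Algorithm 1 terminates on every finite model that is acyclic or cost-algebraic.*

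*Proof.* Covering is a preorder, and a stored path is only displaced by one that covers it. Hence an inserted path stays covered by a stored path forever, and line 11 rejects every path covered by an earlier inserted one. In particular, no path is inserted twice.

Moreover, no inserted path visits a state twice. In the acyclic case this is immediate. In the cost-algebraic case, such a path would have distinct prefixes $p$ and $p\rho$ ending in the same state. Both were inserted, $p$ first. But $g(p)=g(p)\times\mathbf 1\le g(p\rho)$, so $p$ covers $p\rho$, a contradiction.

Thus there are finitely many insertions, and each iteration removes a state from $O$. ∎

We now turn to optimality. The model is again an arbitrary monoidal one.

**Lemma 2** ([1, Lemma 3]). *Suppose that Algorithm 1 is at line 3 and that some solution has cost $c<\overline\gamma$. Then some open path $p$ has $d_c(p)<\infty$.*

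*Proof.* Among all paths inserted so far, consider those that minimize $d_c$, and let $p$ be the one inserted last. Then $d_c(p)\le d_c(\langle\rangle)<\infty$. Since $\overline\gamma$ never increases, it has exceeded $c$ throughout the run. We rule out the three ways in which $p$ could have ceased to be open.

- *It was displaced.* By Lemma 1(a), the displacing path would be a later minimizer.
- *It was pruned in line 8.* This is impossible because $f(p)\le c$ by Lemma 1(b).
- *Its last state was selected in line 4.* If this is a base state, the only completion of $p$ is empty, and lines 6–7 would have left $\overline\gamma\le\mathsf{cost}(p)\le c$. Otherwise, as $p$ was never displaced, Lemma 1(c) shows that line 10 generated a path $q$ with $d_c(q)<d_c(p)$. By Lemma 1(a) and the minimality of $d_c(p)$, no inserted path covers $q$. By Lemma 1(b), $f(q)\le c$. So $q$ was inserted, contradicting minimality.

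Hence $p$ is open. ∎

**Theorem 2** (Optimality; [1, Theorems 12 and 13]). *For any monoidal model over an isotone monoid, the incumbent of Algorithm 1 is either NULL or a solution of cost $\overline\gamma$. If the algorithm returns a solution, that solution is optimal. If it returns NULL, the model is infeasible.*

*Proof.* If $S^0$ is not valid, there is no solution, and line 1 is correct. Otherwise, $\overline\sigma=\text{NULL}$ and $\overline\gamma=\infty$ until line 7 is first executed, and that line always records a path to a base state together with its cost. On termination no path is open, so by Lemma 2 no solution costs less than $\overline\gamma$. This proves both remaining claims. ∎

**Example.** The tie-break in Lemma 2 matters. Let $S^0$ have successors $X$ and $Y$, each one transition from a base state, and let all costs and bounds be $0$. Suppose that $X\preceq_a Y$ is the only dominance between distinct states and that $X$ is generated first. After $S^0$ is expanded, the paths to $X$ and to $Y$ both minimize $d_0$, but only the later one is open.

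Lemma 2 also gives a dual bound during the search.

**Corollary 1** ([1, Theorem 14]). *If $O\ne\emptyset$ at line 3, every solution costs at least $\min_{S\in O}f(\sigma(S))$.*

*Proof.* Let $c$ be the cost of a solution. If $c<\overline\gamma$, apply Lemma 2 and Lemma 1(b). Otherwise $\overline\gamma$ is finite, so line 8 has been executed, and lines 8 and 11 ensure that $f(p)<\overline\gamma\le c$ for every open path $p$. ∎

### 3.2 Heuristic Search Algorithms for DyPDL

Six of the seven solvers in [1] are obtained from Algorithm 1 by fixing the choice in line 4, so the results above apply to them. It remains to treat an additional guarantee for A\* and the seventh solver, which uses beam search.

#### 3.2.1 Cost-Algebraic A\* (CAASDy)

**Corollary 2** ([1, Theorem 15]). *Suppose that all base costs equal $\mathbf 1$ and that $h\ge\mathbf 1$ is a dual bound function, possibly different from $\eta$. If line 4 always selects a state minimizing $g(\sigma(S))\times h(S)$, the first solution found is optimal.*

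*Proof.* Let $S$ be the first base state selected, and let $c$ be the cost of any solution. Just before the selection $\overline\gamma=\infty$, so Lemma 2 gives $S'\in O$ with $d_c(\sigma(S'))<\infty$. By the selection rule and Lemma 1(b) applied to $h$,

$$\mathsf{cost}(\sigma(S))=g(\sigma(S))\times\mathbf 1\le g(\sigma(S))\times h(S)\le g(\sigma(S'))\times h(S')\le c.\qquad∎$$

#### 3.2.2 Complete Anytime Beam Search (CABS)

Beam search [1, Algorithm 2] takes a width $b$ and an initial value of $\overline\gamma$. It otherwise starts as in lines 1–2, and then works in rounds of three steps.

1. Empty $G$ and process every state of $O$ by lines 5–13, omitting line 8. Lines 11–13 use only $G$ and a fresh table of paths for the next layer, so $O$ and its paths are unchanged.
2. Replace $O$ by the states of $G$ whose new paths satisfy $f<\overline\gamma$.
3. If $|O|>b$, keep $b$ states and *drop* the others along with their paths.

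The run stops after a round in which $O$ becomes empty or an incumbent is found. It is *complete* if $O$ is empty and nothing was ever dropped, or if $S^0$ is not valid.

**Theorem 3** ([1, Theorems 18 and 20]). *After step 2 or 3 of any round, let $P$ be the set of paths that are open or have been dropped. Every solution costs at least $\min\{\overline\gamma,\min_{p\in P}f(p)\}$. In particular, a complete run either returns an optimal solution or, by returning NULL, shows that no solution costs less than the initial $\overline\gamma$.*

*Proof.* Given a solution of cost $c<\overline\gamma$, choose $p$ as in Lemma 2. If $p\notin P$, then $p$ was displaced, pruned in step 2, or processed in step 1. These are the three cases in the proof of Lemma 2, and the same reasons exclude them. Emptying $G$ has no effect on that proof, since its analysis of line 11 needs only that the stored paths are inserted paths. Hence $p\in P$, and $f(p)\le c$ by Lemma 1(b).

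After a complete run, either $S^0$ is not valid or $P$ is empty, so no solution costs less than $\overline\gamma$. This value is the cost of the incumbent if there is one, and the initial bound otherwise. ∎

CABS [15], as configured in [1], runs beam search with $b=1,2,4,\dots$. Each run receives the cost of the best solution found so far, or $\infty$ if there is none. After the first complete run, CABS returns the best solution found, or NULL.

**Corollary 3.** *If CABS terminates, it returns an optimal solution when the model is feasible, and NULL otherwise. It terminates on every finite acyclic model.*

*Proof.* The first claim follows from Theorem 3 applied to the last run. A finite acyclic model has finitely many paths, and each round increases the length of the open paths by one, so every run ends. Once $b$ is at least the number of paths, nothing is dropped. From then on, a run that is not complete finds a strictly cheaper solution, which can happen only finitely often. ∎

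## 4. Conclusion and Future Work

We proved the optimality theorem of Kuroiwa and Beck, under its original hypotheses, by examining a single inserted path. Minimizing the length of a cheap completion shows that this path has not been expanded, and taking the latest minimizer shows that it has not been displaced.

The proof accesses the redundant information only through the three parts of Lemma 1. A natural next step is to check these properties for other kinds of redundant information, such as transition dominance [16], and to formalize the argument in a proof assistant.
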